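# Learning to Schedule Energy Harvesting Devices: The Limit of Monotone Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning with energy harvesting devices can be scheduled by solving a Markov decision process whose channels are stochastically monotone Markov chains. When the statistics are unknown, monotone structure has been used to accelerate reinforcement learning. We determine how much this structure can deliver. Suppose that each channel forgets its past with probability at least $1-\gamma$ per slot and that a fixed fraction of the devices may transmit. We prove that the minimax regret per device and per slot over $T$ slots, uniformly over the numbers of channel states, battery levels and power levels, is

$$\exp\left(-\sqrt{2\ln(1/\gamma)\ln T}\right)$$

up to polylogarithmic factors. Monotonicity thus permits learning uniformly over all quantizations, but at no polynomial rate. The lower bound holds even when harvesting is deterministic and the learner is told that the optimal policy is monotone in both the channel and the battery. The upper bound is attained by planning in a pessimistic model after one training phase.

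## I. Introduction

Energy harvesting (EH) allows battery-powered devices to take part in federated learning (FL) over long periods. The server must then decide which devices transmit, and at what power, while both the channels and the energy supply fluctuate. In [1], Zhang, Cao and Letaief cast this task as a Markov decision process (MDP) with stochastically monotone channels. For unknown statistics, they proposed a structure-enhanced deep Q-network (SE-DQN), which steers training toward monotone policies. Its benefit was shown experimentally, with no bound on the training it needs.

Several other works also use monotonicity to speed up learning. In [2], the authors enforced monotone value functions in approximate dynamic programming. An online algorithm restricted to threshold policies was developed in [3], and structure-enhanced action selection and losses for sensor scheduling were introduced in [4]. On the negative side, [5] showed that delay-optimal EH policies need not be monotone.

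Statistical guarantees are available in neighboring settings. For MDPs driven by exogenous inputs, minimax regret bounds were obtained in [6], [7]. They grow with the size or effective dimension of the exogenous state space. For monotone problems with *independent* inputs, the authors of [8], [9] showed that $\tilde O(\epsilon^{-2})$ samples suffice for accuracy $\epsilon$ in any fixed dimension, regardless of the support size. Stochastically ordered conditional distributions can also be estimated at polynomial rates under smoothness conditions [10].

These results suggest that a scalar, rapidly mixing, monotone channel should be learnable at a polynomial rate, however finely it is quantized. We show that this is false, and we find the correct rate. The obstruction is that a transmission costs less energy on a better channel. The battery therefore records the channel history, and it can steer the system into many states that monotonicity does not relate to one another. Our contributions are the following.

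1) We construct instances of the model of [1] on which every algorithm has nearly linear regret. The construction uses the packet error and energy formulas of [1] with arbitrary physical constants, and its optimal policy is monotone.

2) We give an algorithm for unknown channel and harvesting statistics whose regret does not depend on the numbers of channel states, battery levels or power levels.

3) The two bounds agree up to a factor $O(\ln^{3/2}T)$. To our knowledge, this is the first minimax characterization of learning under stochastically monotone Markov inputs that is uniform in the number of states.

Section II states the model. Section III presents the lower bound, Section IV presents the algorithm, and Section V concludes. Proofs are collected in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Vector inequalities are coordinatewise. The quantile function of a finitely supported variable $X$ is $q_X(v)=\min\{z:\mathbb P(X\le z)\ge v\}$ for $v\in(0,1]$. Thus $q_X(v)\ge z$ exactly when $v>1-\mathbb P(X\ge z)$.

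## II. System Model and Problem Formulation

### A. Communication and Energy Model

There are $N$ devices and $T$ slots. In slot $t$, the server sees every channel gain $h_{n,t}\in\mathcal H=\{H_1<\dots<H_{N_h}\}$ and battery level $b_{n,t}\in[0,b^{\max}]$. It then picks a power $p_{n,t}$ from a finite set $\mathcal P_n\ni0$. For $p>0$, the delivery probability and energy consumption are

$$r(h,p)=\exp\Big(-\frac{c_1}{ph}\Big),\qquad e(h,p)=e^{\rm cmp}+\frac{c_2\,p}{\ln(1+c_3ph)},\tag{1}$$

and $r(h,0)=e(h,0)=0$. Here $e^{\rm cmp}>0$ is the computation energy. The constants $c_1,c_2,c_3>0$ collect the waterfall threshold, packet size, bandwidth and noise density of [1].

At most $R\le N$ devices may transmit in a slot, and the chosen power must be *affordable*, meaning $e(h_{n,t},p_{n,t})\le b_{n,t}$. With harvested energy $u_{n,t}$,

$$b_{n,t+1}=\min\{b_{n,t}+u_{n,t}-e(h_{n,t},p_{n,t}),\,b^{\max}\}.\tag{2}$$

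### B. Channel and Harvesting Model

The gain of device $n$ is a Markov chain with transition matrix $\Psi_n$. Its harvests are i.i.d. with finite support. All channel and harvest processes are mutually independent. Define

$$F_n(x,z)=\mathbb P(h_{n,t+1}\ge z\mid h_{n,t}=x),\qquad G_n(z)=\mathbb P(u_{n,t}\ge z).$$

Fix $\gamma\in(0,1)$ and an integer $\chi\ge2$.

**Assumption 1** (Stochastic Monotonicity). $F_n(x,z)$ is non-decreasing in $x$.

**Assumption 2** (Mixing and Bounded Arrivals). There is a distribution $\nu_n$ with $\Psi_n(x,\cdot)\ge(1-\gamma)\nu_n$ for all $x$. Moreover, $0\le u_{n,t}\le\chi e^{\rm cmp}$.

Assumption 1 is Assumption 4 of [1]. Assumption 2 is additional. The upper bound uses it, and imposing it only strengthens the lower bound.

### C. Problem Formulation

The reward is $\sum_{t,n}r(h_{n,t},p_{n,t})$. Let $V_t(\boldsymbol h,\boldsymbol b)$ be the optimal expected reward from slot $t$ onward when the statistics are known.

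A learning algorithm $\mathsf A$ knows everything except the $\Psi_n$, $\nu_n$ and $G_n$. It observes all gains, observes each harvest at the end of its slot, and may randomize. Its regret is

$$\mathrm{Reg}(\mathsf A)=V_1(\boldsymbol h_1,\boldsymbol b_1)-\mathbb E_{\mathsf A}\sum_{t=1}^T\sum_{n=1}^Nr(h_{n,t},p_{n,t}).$$

Up to the normalization of the one-step cost, this is the excess cost $J(\mathsf A)-J(\pi^*)$ in Problem 1 of [1].

**Problem 1** (Minimax Regret). Determine $\mathrm{Reg}^*=\inf_{\mathsf A}\sup\mathrm{Reg}(\mathsf A)$. The supremum is over all $\mathcal H$, $\mathcal P_n$, $b^{\max}$, initial states and statistics satisfying Assumptions 1 and 2.

Throughout, we write

$$\lambda=\ln(1/\gamma),\qquad \varepsilon(T)=\exp\big(-\sqrt{2\lambda\ln T}\big).$$

The positive constants $c,C,T_*$ depend only on $\gamma$, $\chi$ and the constants in (1).

## III. Regret Lower Bound

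This section states the lower bound, builds the hard instances, and identifies their optimal policy.

### A. Main Result

To cover offline methods such as SE-DQN, we let the algorithm first observe $E\ge0$ independent training epochs of the same system, each of $T$ slots.

**Theorem 1.** *Let $T\ge T_*$, $1\le R\le N$, and $T'=(E+1)T$ with $\ln T'\le T$. There is a finite family of instances, differing only in their channel matrices, with the following properties.*

1. *Assumptions 1 and 2 hold, and harvesting is deterministic. There are $(T')^{1+o(1)}$ channel states and battery levels, and $(T')^{o(1)}$ power levels.*
2. *The optimal policy is unique. In every slot, the optimal power of each device is a non-decreasing function of its own gain and battery level.*
3. *For every algorithm $\mathsf A$, some instance in the family has*

$$\mathrm{Reg}(\mathsf A)\ge c\,RT\,\frac{\varepsilon(T')}{\sqrt{\ln T'}}.$$

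*Proof:* See Appendix C, which uses the construction below. ∎

**Remark 1.** No algorithm has regret $O(NT^{1-a})$ uniformly over instances, for any $a>0$. This remains true if the bound may carry polylogarithmic factors in the number of states and polynomial factors in the number of power levels.

### B. Construction of the Hard Instances

We describe one device. Put

$$d=1+\Big\lceil\sqrt{2\ln(8T')/\lambda}\Big\rceil,\qquad M_s=\lceil\gamma^{s-d}\rceil,\qquad D_s=M_1\cdots M_s\quad(s\in[d]),$$

and $D_0=1$. Then $D_d\ge\gamma^{-d(d-1)/2}\ge8T'$.

*1) Channel states:* A *word* of level $s\le d$ is a tuple $w=(a_1,\dots,a_s)$ of integers with $0\le a_i<M_i$. Its rank is $\rho(w)=\sum_ia_iD_{i-1}$, so the newest digit is the most significant. Let $w^-$ be $w$ without its last digit. The channel states are:

- the empty word $\varnothing$, of level $0$, called *outage*;
- the words of levels $1,\dots,d$;
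- the *leaves* $(w,i)$, of level $d+1$ and rank $2\rho(w)+i$, where $w$ has level $d$ and $i\in\{0,1\}$;
- a state $\top$, of level $d+2$.

Order the states by level and then by rank.

The unknown parameter $\xi$ assigns a bit $\xi_w$ to each word of level $d$. Under $\Psi^\xi$, every state moves to outage with probability $1-\gamma$. With probability $\gamma$ it *advances* as follows. A word of level below $d$ appends a uniformly random digit, a word $w$ of level $d$ moves to $(w,\xi_w)$, and the leaves and $\top$ move to $\top$.

Nonempty words with the same level and last digit form a *group*. The leaves and $\top$ form one further group, assigned level $d+1$. Groups are intervals in the order of states. Number them $1,\dots,K$ in increasing order, and let $s(k)$ be the level of group $k$.

*2) Power levels:* The device harvests $u=2e^{\rm cmp}$ in every slot. The gain at which power $p$ consumes exactly $u$ is

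$$\bar h(p)=\frac{\exp(c_2p/e^{\rm cmp})-1}{c_3p},$$

which is strictly increasing in $p$. Let $c_0>0$ be the minimum of $\partial r/\partial p$ on $[\bar h(1),\bar h(2)]\times[1,2]$. Set

$$\Delta=\frac{c_0\gamma}{6d},\qquad \Delta_s=\Big(2-\frac sd\Big)\gamma^{d-s}\Delta\quad(s\in[d]),\qquad \Delta_{d+1}=\frac{2\Delta}{\gamma}.\tag{3}$$

Starting from $p_K=2$, define $p_{k-1}<p_k$ by

$$r(\bar h(p_k),p_k)-r(\bar h(p_k),p_{k-1})=\Delta_{s(k)}.\tag{4}$$

Within $[1,2]$, this step has length at most $\Delta_{s(k)}/c_0$. Since $\sum_k\Delta_{s(k)}\le4d\Delta+2\Delta/\gamma\le c_0$, all these powers exist and lie in $[1,2]$. The power set is $\{0,p_0,\dots,p_K\}$.

*3) Gains and battery:* Give each non-outage state an integer *deficit*:

$$\begin{aligned}
\omega(w)&=(d+2-s)a_sD_{s-1}+D_{s-1}-\rho(w^-)&&\text{for a word of level }s\in[d],\\
\omega(w,i)&=2D_d-2\rho(w)-i&&\text{for a leaf},
\end{aligned}$$

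and $\omega(\top)=0$. Every deficit except $\omega(\top)$ is at least $1$, and deficits strictly decrease along each group.

For a word of level $s$, we can rewrite

$$\omega(w)=D_{s-1}+(d+2-s)\rho(w)-(d+3-s)\rho(w^-).$$

This telescopes over the prefixes $w_{\le s}$ of a word $w$ of level $d$, giving

$$\sum_{s=1}^d\omega(w_{\le s})+\omega(w,i)=S+1-i,\qquad S=\sum_{s=0}^{d-1}D_s+2D_d-1.\tag{5}$$

Fix a small $\eta>0$ and let $b^{\max}=u+\eta S$. For a state $v$ in group $k$, define its gain $h(v)$ by

$$e(h(v),p_k)=u+\eta\,\omega(v).$$

Outage has gain $\bar h(1)/2$. The battery levels are $u+\eta\sigma$, with *slack* $\sigma\in\{0,\dots,S\}$. The device starts in outage with a full battery.

### C. Structure of the Optimal Policy

Let $\theta=1/(12d)$. The next lemma reduces the physical model to a choice between two actions.

**Lemma 1.** *For sufficiently small $\eta$, the gains strictly increase along the order of states, Assumptions 1 and 2 hold for every $\xi$, and the following hold at every slack $\sigma$.*

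- *(a) In outage, only $p=0$ is affordable, and the next slack is $S$.*
- *(b) In a state $v$ of group $k$, no power above $p_k$ is affordable. Using $p_k$, called pushing, is affordable exactly when $\sigma\ge\omega(v)$, and it leaves slack $\sigma-\omega(v)$. Using any lower power, called backing off, is affordable and restores slack $S$.*
- *(c) The least cost of backing off, $\ell(v)=r(h(v),p_k)-r(h(v),p_{k-1})$, lies between $(1-\theta)\Delta_{s(k)}$ and $(1+\theta)\Delta_{s(k)}$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *The optimal policy is unique. At a word $w$ of level $d$ in a slot $t<T$, it pushes exactly when $\sigma\ge\omega(w)+\omega(w,\xi_w)$. In every other non-outage situation, it pushes whenever this is affordable. When it backs off in group $k$, it uses $p_{k-1}$. This policy is non-decreasing in the gain and in the battery level.*

*Proof:* See Appendix B. ∎

**Remark 2.** A device that keeps pushing reaches level $d$ with a slack that strictly decreases in the rank of its word. The $D_d$ possible pairs of gain and battery level are therefore pairwise incomparable, and each hides its own bit. Hiding bits on an antichain is familiar from multivariate isotonic regression [11]. Here the dynamics of a single scalar channel must generate the antichain. The costs in (3) keep the learner from cheaply refilling the battery on the way to it.

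**Remark 3.** Theorem 4 of [1] states that the optimal power is non-increasing in the gain. That direction cannot hold in general. In the last slot of our instances, a fully charged device in group $k$ must use $p_k$, which increases with $k$. We do not use that theorem.

**Remark 4.** Without Assumption 1, the regret can be linear. Take $d=1$ with $D=8T'$ one-digit words, all placed in one group. Use $\omega(a)=2(D-a)$, $\omega(a,i)=2a+2-i$ and $S=2D+1$, and order the states by gain. The deficits along a path still sum to $S+1-i$. The argument of Appendix C then gives regret $\Omega(RT)$.

## IV. A Matching Learning Algorithm

This section shows that the rate in Theorem 1 is attainable. The algorithm plans in a model that is stochastically worse than the true one. This follows the dominated empirical distribution approach of [8], whose analysis concerns independent inputs.

### A. Algorithm Design

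From now on, $d$ is redefined, and the parameters are

$$\begin{gathered}
d=\Big\lfloor\sqrt{2\ln T/\lambda}\Big\rfloor-5,\qquad \alpha=\gamma^d,\qquad \delta=(1-\gamma)\gamma^{d(d+1)/2},\\
m=\lceil20\alpha^{-2}\ln T\rceil,\quad n_0=\lceil6m/\delta\rceil,\quad \tau=1+\lceil5\ln T/\lambda\rceil,\quad T_0=\tau n_0.
\end{gathered}$$

We have $\alpha\le\gamma^{-6}\varepsilon(T)$ and

$$T_0=O\big(\gamma^{-d(d+5)/2}\ln^2T\big)=O\big(T\varepsilon(T)^{5/2}\ln^2T\big).$$

Thus $d\ge2$ and $T_0\le T\varepsilon(T)$ for $T\ge T_*$. We omit the device index.

**Algorithm 1** (Pessimistic Monotone Planning)

1. Keep all devices idle for $T_0$ slots. For each device, record the pairs $(x_i,y_i)=(h_{i\tau},h_{i\tau+1})$, $i\in[n_0]$, and the empirical tail function $\hat G$ of its harvests.
2. Call an interval $I\subseteq\mathcal H$ *populated* if $x_i\in I$ for at least $m$ indices $i$. Let $\hat F_I(z)$ be the fraction of those indices with $y_i\ge z$. Let $x_*$ be the $m$-th smallest $x_i$.
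3. Set $\underline F(x,H_1)=1$. For $z>H_1$, set
$$\underline F(x,z)=\max\Big\{(1-\gamma-\delta)\mathbf 1_{\{z\le x_*\}},\ \max_{I\text{ populated},\ \max I\le x}\big(\hat F_I(z)-\alpha\big)\Big\},\tag{6}$$
where an empty maximum is $0$.
4. Set $\underline G(0)=1$ and $\underline G(z)=(\hat G(z)-\alpha)^+$ for $z>0$.
5. From slot $T_0+1$ onward, follow an optimal policy of the MDP with statistics $(\underline F_n,\underline G_n)_{n\in[N]}$.

The function $\underline F$ takes values in $[0,1]$, is non-increasing in $z$, and is non-decreasing in $x$. It therefore defines a stochastically monotone matrix $\underline\Psi$. The first term in (6) lets the pessimistic chain escape from poorly sampled low gains.

### B. Regret Analysis

Let $\mu$ be the stationary distribution of $\Psi$.

**Lemma 3.** *For each device, with probability at least $1-T^{-2}$, all of the following hold.*

- *(a) $\underline F\le F$ and $G-2\alpha\le\underline G\le G$.*
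- *(b) If $y\le x$ and $\mu[y,x]\ge\delta$, then $x\ge x_*$ and $\underline F(x,\cdot)\ge F(y,\cdot)-2\alpha$.*
- *(c) If $x\ge x_*$, then $\underline F(x,z)\ge(1-\gamma)\nu[z,\infty)-2\alpha$ for all $z$.*

*Proof:* See Appendix D. ∎

Call a device *accurate* if (a)–(c) hold. Even for an accurate device, a row of $\underline\Psi$ can be far from the corresponding row of $\Psi$. The key step is to couple the chains so that the pessimistic one is usually at least as high as the true one.

**Lemma 4.** *Fix the estimates of an accurate device. From any common initial state, there is a joint process $(X_t,X'_t)$ such that, given the joint past, $X_{t+1}\sim\Psi(X_t,\cdot)$ and $X'_{t+1}\sim\underline\Psi(X'_t,\cdot)$, and*

$$\sum_{t=1}^T\mathbb P(X'_t<X_t)\le\Gamma:=\frac{2}{(1-\gamma)^2}\Big(\frac1{1-\gamma}+T(d^2+3)\gamma^{d-1}\Big).$$

*Proof:* See Appendix E. ∎

**Theorem 2.** *Under Assumptions 1 and 2, for all $T\ge T_*$, $N$ and $R$, Algorithm 1 has regret at most $C\,NT\,\varepsilon(T)\ln T$. Consequently, with $\kappa=R/N$,*

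$$c\,\kappa\,\frac{\varepsilon(T)}{\sqrt{\ln T}}\ \le\ \frac{\mathrm{Reg}^*}{NT}\ \le\ C\,\varepsilon(T)\ln T.\tag{7}$$

*Proof:* See Appendix F. ∎

**Remark 5.** For fixed $\kappa$, the number of slots necessary and sufficient to reach average regret $\epsilon$ is

$$\exp\Big((1+o(1))\frac{\ln^2(1/\epsilon)}{2\ln(1/\gamma)}\Big).$$

Both proofs reflect the same balance. The channel retains $d$ slots of history with probability about $\gamma^d$, and this history can produce about $\gamma^{-d^2/2}$ situations that must be learned separately.

**Remark 6.** The upper bound uses only that $r\in[0,1]$ is non-decreasing in $h$, that $e$ is non-increasing in $h$, and that every transmission costs at least $e^{\rm cmp}$. It therefore also covers energies rounded up to a battery grid. The guarantee is statistical, since Step 5 solves the full Bellman equation.

## V. Conclusion

We have determined, up to polylogarithmic factors, the minimax regret of learning to schedule EH devices over monotone, rapidly mixing channels. Monotonicity reduces the average regret from a constant to $\exp(-\sqrt{2\ln(1/\gamma)\ln T})$. Knowing that the optimal policy is monotone does not improve this rate.

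The result concerns guarantees that hold uniformly over quantizations. It does not preclude faster learning for a fixed small number of channel states or within a parametric fading model. The upper bound also requires the one-step mixing of Assumption 2, which adjacent-transition chains with many states do not satisfy.

## Appendix

### A. Proof of Lemma 1

For $p>0$, the energy $e(h,p)$ is continuous and strictly increasing in $p$. It decreases strictly in $h$ from $\infty$ to $e^{\rm cmp}$. Hence $h(v)$ is well defined and strictly increases along each group.

As $\eta\to0$, we have $b^{\max}\to u$ and $h(v)\to\bar h(p_k)$ for $v$ in group $k$. These limits strictly increase with $k$ and exceed the outage gain. The gains are therefore correctly ordered for small $\eta$.

At gain $\bar h(p_k)$, every power above $p_k$ costs more than $u$ and every power below it costs less than $u$. In outage, every positive available power costs more than $u$. There are finitely many such strict inequalities. For small $\eta$, the larger costs therefore exceed $u+\eta S$, and the smaller ones are at most $u-\eta S$. With (2), this gives (a) and (b). Part (c) follows from (4) by continuity.

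To verify Assumption 1, couple two states $v<v'$ so that they enter outage together. Otherwise both advance, and there are three cases.

- If their levels differ, their successors remain in order or both equal $\top$.
- If they share a level below $d$, append the same digit. This preserves the order.
- If they share level $d$, then $2\rho(v)+\xi_v<2\rho(v')+\xi_{v'}$ for every $\xi$. If both are leaves, both move to $\top$.

Thus $\Psi^\xi$ is stochastically monotone. Assumption 2 holds with $\nu$ concentrated on outage. ∎

### B. Proof of Lemma 2

Define the *loss* of power $p$ in a state $v$ of group $k$ as $r(h(v),p_k)-r(h(v),p)$, and define it as zero in outage. The channel does not depend on the actions, so maximizing reward is equivalent to minimizing loss. Pushing has loss zero. Backing off has loss at least $\ell(v)$, with equality only at $p_{k-1}$.

A *run* is a maximal block of non-outage slots. Every run starts with slack $S$, so runs can be optimized separately.

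After a back-off, the remaining deficits of the run sum to at most $S$ by (5). The device can then push for the rest of the run. Hence the least remaining loss when backing off at $v$ is exactly $\ell(v)$. In particular, the optimal remaining loss at $v$ is at most $\ell(v)$, whatever the slack.

We compare this with an affordable push.

- At a leaf, at $\top$, or in slot $T$, pushing gives remaining loss zero.
- At level $s<d$, pushing gives optimal expected remaining loss at most $\gamma(1+\theta)\Delta_{s+1}$. By (3), this is less than $(1-\theta)\Delta_s\le\ell(v)$.
- At a word $w$ of level $d$ with $t<T$, pushing gives remaining loss zero if $\sigma\ge\omega(w)+\omega(w,\xi_w)$. Otherwise it forces a back-off at the leaf, at expected loss at least $\gamma(1-\theta)\Delta_{d+1}=2(1-\theta)\Delta>\ell(w)$.

All comparisons are strict, which proves the stated form and its uniqueness. In group $k$, the policy chooses between $p_{k-1}$ and $p_k$ using a slack threshold that decreases along the group. Both monotonicity claims follow. ∎

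### C. Proof of Theorem 1

Use $R$ copies of the construction, and give the other devices the power set $\{0\}$. The bandwidth constraint then never binds.

We have $D_d\le2^d\gamma^{-d(d-1)/2}=(T')^{1+o(1)}$, $S\le(d+2)D_d$ and $K\le2d\gamma^{-d}+1=(T')^{o(1)}$. Together with Lemmas 1 and 2, these bounds give parts 1 and 2.

For part 3, draw all bits of all devices independently and uniformly. Fix one of the $R$ devices. Its sequence of levels and words is independent of $\xi$, and $\xi_w$ affects the observations only after a visit to $w$.

Condition on a run starting in a slot $t\le T-d$. The run reaches level $d$ with probability $\gamma^{d-1}$, at a uniformly random word $w$. By (5) and Lemma 2, the optimal policy incurs a loss only there, and only if $\xi_w=0$. Its expected loss in the run is therefore at most

$$\tfrac12(1+\theta)\gamma^{d-1}\Delta.\tag{8}$$

Now consider $\mathsf A$. Let $B$ be the event that the run reaches level $d$ at a word that this device has never visited, including during training. At most $T'\le D_d/8$ words have been visited, so $\mathbb P(B)\ge\frac78\gamma^{d-1}$.

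For $s\le d$, let $A_s$ be the event that the first back-off of the run occurs at level $s$. Let $A$ be the event that the run reaches level $d$ and the device pushes in all of its first $d$ slots. These events are disjoint and cover $B$.

On $A_s$, the loss is at least $(1-\theta)\gamma^{d-s}\Delta$. Given $A_s$, the run reaches level $d$ with probability $\gamma^{d-s}$, so $\mathbb P(A_s\cap B)\le\gamma^{d-s}\mathbb P(A_s)$. Thus $A_s$ contributes at least $(1-\theta)\Delta\,\mathbb P(A_s\cap B)$ to the expected loss.

On $A\cap B$, the bit $\xi_w$ is uniform given everything observed so far. With conditional probability $\gamma/2$, the next state is $(w,0)$, where pushing is unaffordable by (5). This event therefore contributes at least

$$\tfrac\gamma2(1-\theta)\Delta_{d+1}\,\mathbb P(A\cap B)=(1-\theta)\Delta\,\mathbb P(A\cap B).$$

Adding the contributions, the expected loss of $\mathsf A$ in the run is at least $\frac78(1-\theta)\gamma^{d-1}\Delta$. Since $\theta\le1/12$, this exceeds (8) by at least $\gamma^{d-1}\Delta/4$.

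A run starts in each slot $t\in\{2,\dots,T-d\}$ with probability at least $(1-\gamma)\gamma$. Later runs contribute nonnegative regret, because the optimal policy minimizes the expected loss of each run. Hence

$$\mathbb E_\xi\,\mathrm{Reg}(\mathsf A)\ge\tfrac14R(T-d-1)(1-\gamma)\gamma^d\Delta.$$

Finally, $d=\sqrt{2\ln T'/\lambda}+O(1)$. Thus $\gamma^d=\Theta(\varepsilon(T'))$ and $\Delta=\Theta(1/\sqrt{\ln T'})$, while $T-d-1\ge T/2$ for $T\ge T_*$. Some choice of the bits attains at least the average regret. ∎

### D. Proof of Lemma 3

We use two standard inequalities. The empirical distribution function of at least $m$ i.i.d. real samples is uniformly within $\alpha$ of the true one, except with probability at most $2e^{-2m\alpha^2}$ [12]. A binomial variable $Y$ satisfies the Chernoff bound $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$.

By Assumption 2, the law of the chain after $\tau-1$ steps from any state is within total variation $\gamma^{\tau-1}\le T^{-5}$ of $\mu$. At a cost of $T^{-4}$ in probability, we may therefore treat the recorded pairs as i.i.d. Write

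$$x_i=q_\mu(U_i'),\qquad y_i=q_{\Psi(x_i,\cdot)}(U_i),$$

with all $U_i,U_i'$ independent and uniform.

Given the $x_i$, the populated intervals select at most $n_0^2\le T^2$ distinct index sets. Apply the first inequality to the $U_i$ in each set. Recall that $y_i\ge z$ exactly when $U_i>1-F(x_i,z)$. By Assumption 1, except with probability $2T^{-38}$,

$$F(\min I,z)-\alpha\le\hat F_I(z)\le F(\max I,z)+\alpha\tag{9}$$

for all populated $I$ and all $z$. Similarly, $\sup_z|\hat G(z)-G(z)|\le\alpha$ except with probability $2T^{-40}$.

Split $(0,1]$ into $\lceil2/\delta\rceil\le3/\delta\le T$ equal cells. Each receives at least $2m$ of the $U_i'$ in expectation. Except with probability $Te^{-m/4}\le T^{-4}$, each receives at least $m$. The preimage under $q_\mu$ of an interval of mass at least $\delta$ contains a cell, so every such interval is populated.

The failure probabilities sum to at most $T^{-2}$. Suppose that none of these failures occurs.

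For (a), the interval of gains below $x_*$ is not populated, so its $\mu$-mass is less than $\delta$. Since $(1-\gamma)\nu\le\mu$, we obtain $F(x,z)\ge1-\gamma-\delta$ for all $z\le x_*$. With (9), this gives $\underline F\le F$. The bounds on $\underline G$ are immediate.

For (b), the interval $[y,x]$ is populated, so $x\ge x_*$ and (9) applies to it. For (c), apply (9) to the populated interval $[H_1,x]$ and use $F(H_1,z)\ge(1-\gamma)\nu[z,\infty)$. ∎

### E. Proof of Lemma 4

We first record a coupling fact. If $\mathbb P(W\ge z)\le\mathbb P(Y\ge z)+2\alpha$ for all $z$, then $W$ and $Y$ can be coupled with $\mathbb P(Y<W)\le2\alpha$. Indeed, $q_Y(v+2\alpha)\ge q_W(v)$ whenever $v\le1-2\alpha$. It suffices to generate $W$ from a uniform variable and $Y$ from its cyclic shift by $2\alpha$.

*Step 1: The true chain.* Write $\Psi(x,\cdot)=(1-\gamma)\nu+\gamma Q(x,\cdot)$. The matrix $Q$ is stochastically monotone. Let $f=q_\nu$ and $g(x,\cdot)=q_{Q(x,\cdot)}$. Both functions are non-decreasing in every argument.

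Each time $t\ge2$ is independently a *renewal* with probability $1-\gamma$, and carries an independent uniform variable $U_t$. Set $X_t=f(U_t)$ at a renewal and $X_t=g(X_{t-1},U_t)$ otherwise. The *age* $a_t$ is $1$ at a renewal and otherwise increases by one. It is $\infty$ before the first renewal.

Define the coordinatewise non-decreasing maps

$$\Phi_1=f,\qquad \Phi_a(v_1,\dots,v_a)=g\big(\Phi_{a-1}(v_1,\dots,v_{a-1}),v_a\big).$$

If $a_t=a<\infty$, then $X_t=\Phi_a(\boldsymbol U_t)$, where $\boldsymbol U_t=(U_{t-a+1},\dots,U_t)$. The map $\Phi_a$ sends the uniform distribution on $(0,1]^a$ to $\nu Q^{a-1}$, and

$$\mu=\sum_{a\ge1}(1-\gamma)\gamma^{a-1}\nu Q^{a-1}.\tag{10}$$

*Step 2: A margin for the pessimistic chain.* Put $\beta_s=\gamma^{d-s}$ and $\boldsymbol\beta^{a}=(\beta_1,\dots,\beta_a)$. Call time $t$ *good* if $a=a_t<d$ and

$$\boldsymbol U_t+d\boldsymbol\beta^{a}\le\boldsymbol1,\qquad X'_t\ge\Phi_a\big(\boldsymbol U_t+(d-a)\boldsymbol\beta^{a}\big).$$

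At a good time, $X'_t\ge X_t$. The margin consists of $d-a$ shifts, and each step will spend one of them.

At a good time, define $Y_t=\Phi_a(\boldsymbol U_t+(d-a-1)\boldsymbol\beta^{a})$. The box between the two shifted arguments lies in $(0,1]^a$, and $\Phi_a$ maps it into $[Y_t,X'_t]$. By (10),

$$\mu[Y_t,X'_t]\ge(1-\gamma)\gamma^{a-1}\prod_{s\le a}\beta_s\ge\delta.$$

Lemma 3(b) then gives

$$X'_t\ge x_*,\qquad \underline F(X'_t,\cdot)\ge F(Y_t,\cdot)-2\alpha.\tag{11}$$

*Step 3: The transition of $X'$.* When $a_{t+1}\le d$, let $\tilde U=U_{t+1}+(d-a_{t+1})\beta_{a_{t+1}}$. Define a target

$$W_{t+1}=\begin{cases}
x_*,&\text{if }t+1\text{ is a renewal and }X'_t<x_*,\\
f(\tilde U),&\text{if }t+1\text{ is a renewal, }X'_t\ge x_*\text{ and }\tilde U\le1,\\
g(Y_t,\tilde U),&\text{if }t+1\text{ is not a renewal, }t\text{ is good and }\tilde U\le1,\\
H_1,&\text{otherwise.}
\end{cases}$$

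A shifted uniform variable has density at most one on $(0,1]$. For $z>H_1$, the probability of $W_{t+1}\ge z$ given the past is therefore at most

- $(1-\gamma)\mathbf 1_{\{z\le x_*\}}$, if $X'_t<x_*$;
- $(1-\gamma)\nu[z,\infty)$, if $X'_t\ge x_*$ and $t$ is not good;
- $F(Y_t,z)$, if $t$ is good.

Each bound is at most $\underline F(X'_t,z)+2\alpha$. This follows, respectively, from (6) with $\delta\le\alpha$, from Lemma 3(c), and from (11).

Apply the coupling fact conditionally on the past, drawing $X'_{t+1}$ from $W_{t+1}$ and fresh randomness. Then $X'_{t+1}$ has conditional law $\underline\Psi(X'_t,\cdot)$, and $\mathbb P(X'_{t+1}<W_{t+1})\le2\alpha$.

*Step 4: Counting the times that are not good.* Call time $t$ a *fault* if $a_t\ge d$, or if $a_t<d$ and either $U_t>1-d\beta_{a_t}$ or $X'_t<W_t$. Time $1$ is a fault. Since $U_t$ is independent of $a_t$,

$$\begin{aligned}
\mathbb P(t\text{ is a fault})&\le\gamma^{t-1}+\gamma^{d-1}+\sum_{a<d}\gamma^{a-1}d\beta_a+2\alpha\\
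&\le\gamma^{t-1}+(d^2+3)\gamma^{d-1}.
\end{aligned}\tag{12}$$

If $t+1$ is not a fault, the definition of $W_{t+1}$ and (11) give three implications.

1. If $t+1$ is a renewal and $X'_t\ge x_*$, then $t+1$ is good.
2. If $t+1$ is a renewal, then $X'_{t+1}\ge x_*$.
3. If $t$ is good, then $t+1$ is good.

For the third, a renewal is covered by the first. Without a renewal, $W_{t+1}=\Phi_{a+1}(\boldsymbol U_{t+1}+(d-a-1)\boldsymbol\beta^{a+1})$ with $a=a_t$, which is the required bound.

Thus, in the absence of faults, two consecutive renewals produce a good time, and all later times remain good. If $t$ is not good and $t'\le t$ is the last fault, then $(t',t]$ contains no two consecutive renewals.

For fixed $t'$, the renewals after $t'$ are independent of whether $t'$ is a fault. Consequently,

$$\mathbb P(t\text{ is not good})\le\sum_{t'\le t}\mathbb P(t'\text{ is a fault})\big(1-(1-\gamma)^2\big)^{\lfloor(t-t')/2\rfloor}.$$

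The last factor sums over $t\ge t'$ to $2/(1-\gamma)^2$. Summing over $t\le T$ and applying (12) proves the lemma. ∎

### F. Proof of Theorem 2

Let $\underline V_t$ be the value function of the pessimistic model. Both $V_t$ and $\underline V_t$ have the following two properties.

First, they are non-decreasing in every gain and battery level. Raising these coordinates keeps each action feasible and does not reduce its reward or the next battery levels. It also raises the next gains stochastically. Backward induction proves the claim.

Second, changing the state of one device changes the value by at most $T$. Indeed, the value lies between the value of the system without that device and that value plus $T$.

Put $t_0=T_0+1$. Condition on the training data and on the state $\boldsymbol s$ in slot $t_0$. Let $Z$ be the number of inaccurate devices.

*Step 1: The algorithm nearly earns the pessimistic value.* Fix a state and an action. By Lemma 3(a), the true and pessimistic next states can be coupled so that the true one is at least as high for every accurate device. The two properties above give

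$$\mathbb E_{\rm true}[\underline V_{t+1}]\ge\mathbb E_{\rm pess}[\underline V_{t+1}]-ZT.$$

Sum the pessimistic Bellman equation along the algorithm's trajectory. Its expected reward from slot $t_0$ onward is at least

$$\underline V_{t_0}(\boldsymbol s)-ZT^2.\tag{13}$$

*Step 2: The pessimistic value is close to the true value.* From $\boldsymbol s$, run a reference system with the true statistics under its optimal policy. Alongside it, run a copy with the pessimistic statistics, whose variables carry primes.

Independently for each accurate device, couple the channels by Lemma 4. Independently in each slot, couple its harvests so that $\mathbb P(u'_t<u_t)\le2\alpha$, using Lemma 3(a) and the coupling fact. For inaccurate devices, use independent processes and keep the copy idle.

An accurate device in the copy uses the reference power whenever $X'_t\ge X_t$ and that power is affordable. Otherwise it stays idle. This respects the bandwidth constraint. Given the joint past, the copy follows the pessimistic transition law, so its expected reward is at most $\underline V_{t_0}(\boldsymbol s)$.

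Call a slot a *refusal* if $X'_t\ge X_t$ but the reference power is unaffordable in the copy. Define

$$\Lambda_t=\big\lceil(b_t-b'_t)^+/e^{\rm cmp}\big\rceil,\qquad \Lambda_{t_0}=0.$$

The copy never spends more than the reference in a slot. At a refusal, $b'_t<b_t$, and the copy spends at least $e^{\rm cmp}$ less. Clipping at $b^{\max}$ cannot enlarge the positive part of a difference. Hence

$$\Lambda_{t+1}\le\Lambda_t+\chi\mathbf 1_{\{u'_t<u_t\}}-\mathbf 1_{\{t\text{ is a refusal}\}}.$$

The expected number of refusals per device is therefore at most $2\alpha\chi T$.

Outside refusals and slots with $X'_t<X_t$, an accurate device earns at least as much in the copy as in the reference. It follows that

$$\underline V_{t_0}(\boldsymbol s)\ge V_{t_0}(\boldsymbol s)-N(\Gamma+2\alpha\chi T)-ZT.\tag{14}$$

*Step 3: The cost of training.* Idling leaves every battery at least as full as any other policy would. By monotonicity,

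$$V_1(\boldsymbol h_1,\boldsymbol b_1)\le NT_0+\mathbb E\,V_{t_0}(\boldsymbol s).$$

Combining this with (13), (14) and $\mathbb EZ\le NT^{-2}$ yields

$$\mathrm{Reg}\le N(T_0+\Gamma+2\alpha\chi T+2)\le C\,NT\,\varepsilon(T)\ln T.$$

The lower bound in (7) is Theorem 1 with $E=0$. ∎

## References

[1] K. Zhang, X. Cao, and K. B. Letaief, "Federated learning with energy harvesting devices: An MDP framework," arXiv:2405.10513, 2024.

[2] D. R. Jiang and W. B. Powell, "An approximate dynamic programming algorithm for monotone value functions," *Operations Research*, vol. 63, 2015.

[3] A. Roy, V. Borkar, A. Karandikar, and P. Chaporkar, "A structure-aware online learning algorithm for Markov decision processes," arXiv:1811.11646, 2018.

[4] J. Chen, W. Liu, D. E. Quevedo, Y. Li, and B. Vucetic, "Structure-enhanced deep reinforcement learning for optimal transmission scheduling," arXiv:2211.10827, 2022.

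[5] B. Sayedana and A. Mahajan, "Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters," arXiv:1910.03556, 2019.

[6] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, "Exploiting exogenous structure for sample-efficient reinforcement learning," arXiv:2409.14557, 2024.

[7] D. Maran, D. Salaorni, and M. Restelli, "Learning in Markov decision processes with exogenous dynamics," arXiv:2603.02862, 2026.

[8] C. Guo, Z. Huang, and X. Zhang, "Settling the sample complexity of single-parameter revenue maximization," in *Proc. ACM STOC*, 2019.

[9] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang, "Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem," arXiv:1911.11936, 2019.

[10] A. Mösching and L. Dümbgen, "Monotone least squares and isotonic quantiles," *Electronic Journal of Statistics*, vol. 14, 2020.

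[11] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth, "Isotonic regression in general dimensions," *Annals of Statistics*, vol. 47, 2019.

[12] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.
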